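\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}

\title{Outlier Bias in Adversarially Contaminated Regression:\\ Minimax Theory and a Logarithmic Welsch Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redescending losses are used in the hope that large outliers will cost nothing. We determine what such outliers cost in linear regression with a sub-Gaussian design, heavy-tailed noise of unknown law, and $o=\eps n$ adversarially shifted responses. We describe an adversary by the size $\Delta$ of its smallest shift and by the amount $b$ of information about the noise that it uses. The unrestricted adversary is the case $\Delta=0$, $b=\infty$.

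Our main tool is the log-Welsch estimator, obtained by placing a logarithm inside the Fourier representation of the Welsch objective. It is computable in polynomial time, and it cancels the unknown noise law. We prove three results:
(a) a deviation bound that prices each outlier separately, and whose worst case improves the contamination term $\eps^{1-1/\ell}\sqrt{\log(e/\eps)}$ of Hammouda, Ndaoud and Seghouane to $\eps\sqrt{\log(e/\eps)}$ with no moment condition;
(b) for adversaries that use little of the noise, a bias that decays exponentially in $\Delta$ down to $\eps^2\sqrt{\log(e/\eps)}$, however heavy the tails;
(c) the minimax rate under $\ell$ moments, which is
$\sqrt{p/n}+\eps\min\{1,\sqrt{b/o}+e^{-\Theta(\Delta)}+\min(\eps,\Delta^{-\ell})\}$.
\end{abstract}

\section{Introduction}

A convex robust loss limits the pull of an outlier but never cancels it. If a proportion $\eps$ of the responses is corrupted, Huber's estimator can be biased by an amount of order $\eps$ even when every corrupted value is plainly visible. Redescending losses, such as the Welsch loss \citep{DW78}
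\[
l_\tau(x)=\tau^{-1}\bigl(1-e^{-\tau x^2/2}\bigr),
\]
are meant to remove this bias by ignoring large residuals.

\citet{HNS24} gave a non-asymptotic analysis of the Welsch estimator with $n$ observations, $p$ covariates and $o$ adversarial outliers. Put $\eps=o/n$, $\Lambda=\sqrt{\log(e/\eps)}$ and $d=p+\log(1/\delta)$. For noise with $\ell\ge2$ bounded moments, their main result (Theorem 2 and Proposition 2 there) bounds the error, with probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}{n}\log\frac{en}{\log(1/\delta)}}+\eps^{1-1/\ell}\Lambda .
\end{equation}
Their Theorem 3 states that the last term disappears when all outliers exceed a threshold, which is of order $\sqrt{n(p+\log n)}$ for constant $\delta$.

In this paper we replace \eqref{eq:old}, in the same model and in polynomial time, by
\begin{equation}\label{eq:new}
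\sqrt{\frac dn}+\eps\Lambda\,\min\Bigl\{1,\ \sqrt{\frac bo}+e^{-c\Delta}+\min(\eps,\Delta^{-\ell})\Bigr\},
\end{equation}
and we show that each term in the braces is necessary. Here $\Delta\ge0$ is a lower bound on the size of the outliers. The number $b\in[0,\infty]$ measures how much the attack depends on the realized noise. Its dependence on the design and on the regression vector is never restricted.

The exponential term in \eqref{eq:new} may be surprising. Heavy-tailed noise carries an outlier of size $\Delta$ back into the bulk of the residuals with probability as large as $\Delta^{-\ell}$, and downweighting large residuals does nothing about these hidden outliers. Their total effect can nevertheless be inferred from the outliers that remain visible, and then subtracted. A logarithmic version of the Welsch objective does this automatically.

\subsection{Related work}

Against an unrestricted adversary, convex estimators attain the rate $\sqrt{p/n}+\eps$ up to logarithms \citep{DT19}. The best polynomial-time bound that we know is $\sqrt{d/n}+\eps\Lambda$, proved by \citet{PJL20} for a filtered Huber estimator with Gaussian, possibly corrupted, covariates. Regression depth attains $\sqrt{p/n}+\eps$ under Huber contamination but is intractable \citep{Gao20}. \citet{MNW24} prove a lower bound of order $\eps^{1-1/\ell}$ for designs with a fixed column of signs, such as an intercept. As Proposition \ref{prop:rates} shows, it does not carry over to a centered random design that is independent of the noise.

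Smaller errors are known for weaker adversaries. Outliers that are independent of the design act as additional noise \citep{DNS21}. When each response is corrupted with the same probability whatever its covariate, \citet{DGKPX26} find the contamination term $\eps/\sqrt{\log(e+n\eps^2/p)}$ in the Gaussian model, and give evidence that polynomial time cannot beat $\eps$. For location estimation with shifts that are independent of the noise, characteristic functions give consistent estimators, and Fourier matching gives lower bounds \citep{CJ10,KG25,DIKL26}. There the noise law is known, or Gaussian with unknown variance. Our lower bounds also use Fourier matching. Our noise law is unknown, and this is the source of the term $\eps\min(\eps,\Delta^{-\ell})$.

The small bias of redescending procedures under well separated contamination is a classical theme \citep{FE08,SO11}. The scheme of a convex initialization followed by descent in a locally convex basin is taken from \citet{Loh17} and \citet{HNS24}. Our logarithmic criterion is a mixture over frequencies of the functional least squares criterion of \citet{CH81}; see also \citet{Cs83}. A single frequency gives a periodic score, and we make the score redescend by mixing with the kernels of \citet{Ing34}. The parameter $b$ is a bound on maximal leakage \citep{IWK20}, and we use it through a change of measure that is standard in adaptive data analysis \citep{DFHPRR15}.

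\subsection{Contributions}

Section \ref{sec:theory} contains three sets of results.
\begin{itemize}
\item[-] In Section \ref{sec:land}, we show that the Welsch and log-Welsch objectives are strongly convex on a ball that contains the least absolute deviation (LAD) estimator. The temperature is a constant, so $o$, $b$, $\ell$ and $\delta$ are not needed to compute either estimator.
\item[-] In Section \ref{sec:dev}, we prove our main deviation bound, which implies \eqref{eq:new}. It improves on \eqref{eq:old} for every adversary. It can also be polynomially smaller than $\eps$ for outliers of merely logarithmic size. We know of no earlier guarantee of this kind for heavy-tailed noise of unknown law and outliers that depend on the design.
\item[-] In Section \ref{sec:opt}, we determine the minimax rate as a function of $n,p,o,\Delta,b$ and $\ell$. This identifies when the outlier bias can be removed. It also shows that Theorem 3 of \citet{HNS24} needs a restriction on the adversary.
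\end{itemize}
Two gaps remain. Our polynomial-time bounds exceed the minimax rate by the factor $\Lambda$, and the constants in the exponent of $e^{-c\Delta}$ differ between the upper and lower bounds. In the corner $b\ge o$, our rates have the familiar orders recalled above, and the gain over those results is for $b\ll o$. The proofs are in the Supplementary Material.

\subsection{Adversarial contamination in linear regression}

We observe the matrix $X\in\R^{n\times p}$ with rows $X_i^\top$ and the responses
\[
Y_i=X_i^\top\beta^*+\theta_i+\xi_i,\qquad i=1,\dots,n .
\]
The vector $\theta$ is chosen, possibly at random, by an adversary who may use $X$, $\xi$, $\beta^*$ and all the distributions involved.

\begin{definition}
The adversary is \emph{$b$-informed} if there is a probability kernel $\mathbf Q$, which may depend on $\beta^*$ and on the distributions, such that almost surely
\[
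\Pb(\theta\in\cdot\mid X,\xi)\le e^{b}\,\mathbf Q(\cdot\mid X).
\]
By convention, every adversary is $\infty$-informed.
\end{definition}

A $0$-informed adversary sees the whole design but acts before the noise is added. An adversary who prepares $e^b$ such attacks, and picks one after seeing all the data, is $b$-informed.

Fix a frequency $w>0$. Our first objective is the Welsch objective with an intercept,
\[
f_W(\mu,\beta)=\frac1n\sum_{i=1}^n l_\tau(Y_i-\mu-X_i^\top\beta),\qquad \tau=w^2 .
\]
The intercept centers the score when the noise is skewed. If $\hat\varphi$ is the empirical characteristic function of the residuals, then $f_W$ is the integral of $\tau^{-1}(1-\operatorname{Re}\hat\varphi)$ against $\mathcal N(0,\tau)$. The \emph{log-Welsch} objective is
\[
f_\Gamma(\beta)=-\frac1{\tau_\Gamma}\int\log\Bigl|\frac1n\sum_{i=1}^n e^{\ii\omega(Y_i-X_i^\top\beta)}\Bigr|\,\Gamma(d\omega),\qquad \tau_\Gamma=\int\omega^2\,\Gamma(d\omega),
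\]
where $\Gamma$ is any probability measure on $[-w,w]$ with $\tau_\Gamma\ge w^2/8$. Independent noise multiplies a characteristic function by a factor that is free of $\beta$. The logarithm turns this factor into an additive constant.

\subsection{Notations}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In \eqref{eq:new} and in Theorem \ref{thm:minimax} they may depend on $\ell$. We write $\|\cdot\|$ for the Euclidean and operator norms, $O$ for the support of $\theta$, and $\sinc x=\sin(x)/x$. Functions and products act on vectors coordinatewise, and $\av{a}=n^{-1}\sum_i a_i$. With $|a|_{(1)}\ge\dots\ge|a|_{(n)}$, define the sorted norm
\[
\|a\|_*=\frac1n\sum_{j=1}^n|a|_{(j)}\sqrt{\log(en/j)} .
\]
The Cauchy--Schwarz inequality gives $\|a\|_*\le\sqrt2\,\eps\Lambda\max_i|a_i|$ for every $o$-sparse $a$.

\section{On the theoretical properties of the Welsch and log-Welsch estimators}\label{sec:theory}

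We work under three assumptions, in which $c_0$ is a small absolute constant.

\begin{assumption}\label{a1}
The vector $\theta$ has at most $o$ non-zero entries, where $o\ge1$. The adversary is $b$-informed for some $b\in[0,\infty]$.
\end{assumption}

\begin{assumption}\label{a2}
The $X_i$ are i.i.d.\ and centered, $\E X_1X_1^\top=\mathrm I_p$, and $\E e^{u^\top X_1}\le e^{\|u\|^2/2}$ for all $u\in\R^p$.
\end{assumption}

\begin{assumption}\label{a3}
The $\xi_i$ are i.i.d.\ and independent of $X$, and $\Pb(|\xi_1|>\sigma)\le c_0$ for a known $\sigma>0$. We set $w=c_0/\sigma$.
\end{assumption}

No moment and no symmetry is required. If $\E\xi_1^2\le1$, Assumption \ref{a3} holds with $\sigma=c_0^{-1/2}$. The whole setting of \citet{HNS24} is therefore covered, with $b=\infty$.

\subsection{On the loss landscape}\label{sec:land}

Let $\psi(x)=xe^{-\tau x^2/2}$ be the Welsch score. The equation $\E\psi(\xi_1-\mu)=0$ has a unique root $\mu^*$ in $[-4\sigma,4\sigma]$, as we check in Appendix \ref{app:land}. Let $\hat\beta_{\rm LAD}$ minimize $\sum_i|Y_i-X_i^\top\beta|$. We treat the two objectives together by setting
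\[
\begin{array}{llll}
\gamma=(\mu,\beta), & \gamma^*=(\mu^*,\beta^*), & \gamma_0=(0,\hat\beta_{\rm LAD}) & \text{if } f=f_W,\\
\gamma=\beta, & \gamma^*=\beta^*, & \gamma_0=\hat\beta_{\rm LAD} & \text{if } f=f_\Gamma .
\end{array}
\]

\begin{theorem}\label{thm:land}
Let Assumptions \ref{a1}--\ref{a3} hold and $n\ge C(d+o)$. There is an absolute constant $R$ such that, with probability at least $1-\delta/2$, for either objective we have $\|\gamma_0-\gamma^*\|\le R\sigma$ and
\[
\tfrac12\mathrm I\preceq\nabla^2f(\gamma)\preceq\tfrac32\mathrm I\qquad\text{on }\ \mathscr J=\{\gamma:\|\gamma-\gamma^*\|\le2R\sigma\}.
\]
\end{theorem}

This leads to the following two-stage procedure.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1.} Input: the data and an objective $f\in\{f_W,f_\Gamma\}$.
\begin{enumerate}
\item Compute $\hat\beta_{\rm LAD}$ by linear programming and form $\gamma_0$.
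\item Perform $\lceil\log_2n\rceil$ steps $\gamma_{k+1}=\gamma_k-\nabla f(\gamma_k)$.
\item Return the $\beta$-component of the last iterate, denoted by $\hat\beta_W$ or $\hat\beta_\Gamma$.
\end{enumerate}}}
\end{center}

\begin{remark}\label{rem:mc}
To evaluate $\nabla f_\Gamma$ in polynomial time, replace $\Gamma$ by the empirical law of $n^2$ draws from it, taken independently of the data. The bounds below then hold with probability at least $1-2\delta$.
\end{remark}

\subsection{Non-asymptotic deviation bounds}\label{sec:dev}

An outlier of value $t$ is charged the price
\[
g_W(t)=\E\psi(\xi_1-\mu^*+t)\qquad\text{or}\qquad g_\Gamma(t)=\frac1{\tau_\Gamma}\int\omega\sin(\omega t)\,\Gamma(d\omega).
\]
Both functions vanish at $0$ and are bounded by $C\sigma$. The first inherits the tail of the noise. The second does not involve the noise at all. Our main result is the following.

\begin{theorem}\label{thm:main}
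Let Assumptions \ref{a1}--\ref{a3} hold and $n\ge C(d+o)$. Put
\[
r_n=\sqrt{\frac dn}+\eps\Lambda\sqrt{\frac{b\wedge o}{o}} .
\]
Each of the following bounds holds with probability at least $1-\delta$:
\begin{align}
\|\hat\beta_W-\beta^*\|&\le C\bigl(\sigma r_n+\|g_W(\theta)\|_*\bigr),\label{eq:mainW}\\
\|\hat\beta_\Gamma-\beta^*\|&\le C\bigl(\sigma r_n+\|g_\Gamma(\theta)\|_*+\sigma\eps^2\Lambda\bigr).\label{eq:mainG}
\end{align}
If the non-zero $\theta_i$ have a common sign and modulus at least $\Delta$, the last two terms of \eqref{eq:mainG} can be replaced by $\eps\Lambda\sup_{t\ge\Delta}|g_\Gamma(t)|$.
\end{theorem}

It remains to choose $\Gamma$ so that $g_\Gamma$ decays quickly. Let $U_0$ be a random sign and let $U_1,U_2,\dots$ be uniform on $[-1,1]$, all independent. We take the law of
\begin{equation}\label{eq:kernel}
w\Bigl(\tfrac12U_0+\sum_{j\ge1}a_jU_j\Bigr),\qquad a_j\ge0,\quad\sum_ja_j\le\tfrac12,
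\end{equation}
which has $\tau_\Gamma\ge w^2/4$. The measure $\Gamma_\Delta$ has $m=\lfloor w\Delta/(2e)\rfloor$ coefficients equal to $1/(2m)$ and no others. The measure $\Gamma_{\rm univ}$ has $a_j=c/(j\log^2(j+1))$ and does not depend on $\Delta$.

\begin{proposition}\label{prop:rates}
On the events of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] For every adversary and every $\Gamma$, both errors are at most $C\sigma(\sqrt{d/n}+\eps\Lambda)$.
\item[(b)] If $|\theta_i|\ge\Delta$ for all $i\in O$, then
\begin{align}
\|\hat\beta_W-\beta^*\|&\le C\sigma\Bigl(r_n+\eps\Lambda\bigl(\Pb(|\xi_1|>\Delta/2)+e^{-c\Delta^2/\sigma^2}\bigr)\Bigr),\label{eq:sepW}\\
\|\hat\beta_{\Gamma_\Delta}-\beta^*\|&\le C\sigma\Bigl(r_n+\eps\Lambda\bigl(e^{-c\Delta/\sigma}+\eps\bigr)\Bigr).\label{eq:sepG}
\end{align}
For $\Gamma_{\rm univ}$, \eqref{eq:sepG} holds with the exponent divided by $\log^2(e+\Delta/\sigma)$.
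\end{enumerate}
\end{proposition}

When $\E|\xi_1|^\ell\le1$, we obtain \eqref{eq:new} by using $\hat\beta_W$ if $\Delta^{-\ell}\le\eps$ and $\hat\beta_{\Gamma_\Delta}$ otherwise. As an example, take finite variance, fixed $p$ and $\delta$, $o=n^{0.7}$, $b\le n^{1/4}$ and $\Delta=C\log n$. Up to logarithms, \eqref{eq:old} gives $n^{-0.15}$ and the worst-case bounds for convex estimators give $n^{-0.3}$. The log-Welsch estimator has error $O(n^{-1/2})$.

\begin{remark}\label{rem:ext}
The proof gives three extensions.
\begin{enumerate}
\item[(i)] Part (a) also holds for the Welsch estimator without intercept.
\item[(ii)] For \eqref{eq:sepW}, it suffices that the set $O$ be $b$-informed. The values $\theta_i$ may then depend on the noise in any way.
\item[(iii)] Let $\theta$ be any $o$-sparse attack, and let $\theta'$ be $o$-sparse and $b$-informed. Then \eqref{eq:mainW} and \eqref{eq:mainG} hold with the prices of $\theta'$ and the extra term $C\|\,|\theta-\theta'|\wedge\sigma\|_*$.
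\end{enumerate}
\end{remark}

The tail probability in \eqref{eq:sepW} is a real feature of the Welsch estimator. To see this, take $q\asymp\Delta^{-\ell}$ in the next result.

\begin{proposition}\label{prop:tight}
Let $\sigma=1$, $\Delta\ge2$, $q\le c_0$ and $n\ge C(d+o)$. Let $X$ have independent Rademacher entries. Let $\xi_1$ take the values $\pm(\Delta-1)$ with probability $q/2$ each, and $0$ otherwise. If $\theta_i=\Delta X_{i1}$ for $i\le o$ and $\theta_i=0$ for $i>o$, then with probability at least $1-\delta$,
\[
\|\hat\beta_W-\beta^*\|\ge\eps q/6-C\sqrt{d/n}.
\]
\end{proposition}

\subsection{Minimax optimality}\label{sec:opt}

Fix $2\le\ell<\infty$ and any design law that satisfies Assumption \ref{a2}. Let $\mathfrak R$ be the infimum of the radii $r$ for which some estimator satisfies $\Pb(\|\hat\beta-\beta^*\|>r)\le1/4$ uniformly over $\beta^*\in\R^p$, over centered noise laws with $\E|\xi_1|^\ell\le1$, and over $b$-informed adversaries with at most $o$ outliers, each of modulus at least $\Delta$.

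\begin{theorem}\label{thm:minimax}
Let $n\ge C(p+o)$, $\Delta\ge1$ and $b\in[0,\infty]$, and put
\[
\rho(a)=\sqrt{\frac pn}+\eps\Bigl(\sqrt{\frac{b\wedge o}{o}}+e^{-a\Delta}+\min(\eps,\Delta^{-\ell})\Bigr).
\]
Then $c\,\rho(C)\le\mathfrak R\le C\rho(c)$, where $c$ and $C$ depend only on $\ell$.
\end{theorem}

Each contamination term has its own cause. The first is selection: an adversary who looks at the noise distorts the law of the observations that it leaves untouched. The second is present even if the noise law is known, because distant shifts can imitate a small translation at low frequencies. The third is the cost of not knowing the noise law.

For $b=0$, the bias thus passes through three regimes as the outliers grow. It decays exponentially until $\Delta\asymp\log(1/\eps)$, stays at $\eps^2$ until $\Delta\asymp\eps^{-1/\ell}$, and then decays as $\eps\Delta^{-\ell}$. Suppose now that $A=o/\sqrt{np}$ is large. Up to constants, the parametric rate $\sqrt{p/n}$ is attainable exactly when
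\[
b\lesssim\frac{np}{o},\qquad\Delta\gtrsim\log A,\qquad\text{and}\qquad\bigl(o\lesssim n^{3/4}p^{1/4}\ \text{ or }\ \Delta\gtrsim A^{1/\ell}\bigr).
\]

\begin{remark}
For $b=\infty$, the lower bound is of order $\eps$ for every $\Delta$, and its proof uses only Laplace noise. Theorem 3 of \citet{HNS24} is stated for an adversary who sees the noise. When $o\gg\sqrt{np}$, no estimator satisfies its conclusion in that generality. Proposition \ref{prop:rates} restores the conclusion for $b\lesssim np/(o\Lambda^2)$, under a much smaller threshold on the outliers.
\end{remark}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

\section{Technical results}

In the proofs of the upper bounds we rescale the responses so that $\sigma=1$ and $w=c_0$. We always assume $n\ge C(d+o)$, with $C$ chosen after $c_0$. Let $\tilde X$ be the matrix with rows $(1,X_i^\top)$, and let $\tilde X_S$ consist of the rows in $S$.

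\begin{lemma}\label{lem:design}
With probability at least $1-\delta/4$,
\begin{equation}\label{eq:design}
\|\tilde X^\top\tilde X/n-\mathrm I\|\le\tfrac1{100},\qquad\|\tilde X_S\|^2\le C\bigl(d+|S|\log(en/|S|)\bigr)\quad\text{for all }S\ne\emptyset .
\end{equation}
\end{lemma}

\begin{proof}
The rows are independent, isotropic and sub-Gaussian. By \citet[Theorem 5.39]{Ver12}, for fixed $S$ the extreme singular values of $\tilde X_S$ are within $C\sqrt p+t$ of $\sqrt{|S|}$, with probability at least $1-2e^{-ct^2}$. For the first claim take $t^2=Cd$. For the second take $t^2=C(d+k\log(en/k))$ when $|S|=k$, and sum over the at most $(en/k)^k$ sets of each size.
\end{proof}

Let $\Omega_X$ be the event \eqref{eq:design}. Let $\Omega$ be its intersection with the event that at most $2c_0n$ of the $|\xi_i|$ exceed $1$. By Hoeffding's inequality, $\Pb(\Omega)\ge1-\delta/2$.

\begin{lemma}\label{lem:price}
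On $\Omega_X$, for all $a\in[0,1]^n$ and $\|v\|\le1$, we have $\av{|\tilde Xv|\,a}\le C(\sqrt{d/n}+\|a\|_*)$.
\end{lemma}

\begin{proof}
For $S=\{i:a_i>t\}$, the Cauchy--Schwarz inequality and \eqref{eq:design} give
\[
\sum_{i\in S}|(\tilde Xv)_i|\le\sqrt{|S|}\,\|\tilde X_S\|\le C\Bigl(\sqrt{nd}+\sum_{j\le|S|}\sqrt{\log(en/j)}\Bigr).
\]
Integrate over $t\in[0,1]$.
\end{proof}

For a $1$-Lipschitz function $\chi$ with $\chi(0)=0$, put $\mathcal Z_\chi=\{\chi(\tilde Xv):\|v\|\le1\}$. We mainly use the identity and the \emph{clip}, which is the projection onto $[-2c_0^{-1/2},2c_0^{-1/2}]$. In both cases $\mathcal Z_\chi$ contains the all-ones vector. Set $\Lambda_\chi=1$ for the clip and $\Lambda_\chi=\Lambda$ otherwise. Let $r_\chi$ be $r_n$ with $\Lambda_\chi$ in place of $\Lambda$. On $\Omega_X$,
\begin{equation}\label{eq:zS}
\|z\|\le\sqrt{2n},\qquad\|z_S\|\le C(\sqrt d+\Lambda_\chi\sqrt o)\qquad(z\in\mathcal Z_\chi,\ |S|\le o).
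\end{equation}

\begin{lemma}\label{lem:conc}
Let $V_\omega(x,t)$ be jointly measurable, complex-valued and bounded by $C$, with $\E V_\omega(\xi_1,t)=0$ for all $\omega$ and $t$. Let $\Gamma$ be a probability measure. On $\Omega_X$, outside an event of probability $\delta/4$,
\[
\int\sup_{z\in\mathcal Z_\chi}\bigl|\av{z\,V_\omega(\xi,\theta)}\bigr|\,\Gamma(d\omega)\le Cr_\chi .
\]
\end{lemma}

\begin{proof}
Condition on $X\in\Omega_X$. Fix a set $S$ and independent centered variables $W_i\in[-1,1]$, and let $N=\sup_z|\sum_{i\in S}z_iW_i|$. Symmetrization and the contraction principle \citep[Chapter 11]{BLM13} give $\E N\le4\|\tilde X\|_F\le C\sqrt{np}$. Moreover, $N$ is a convex function of $(W_i)$ with Lipschitz constant $L=\sup_z\|z_S\|$. Hence $\Pb(N>\E N+t)\le e^{-t^2/(8L^2)}$ \citep[Theorem 6.10]{BLM13}, and
\begin{equation}\label{eq:mom}
(\E N^s)^{1/s}\le C\bigl(\sqrt{np}+\sqrt s\,\sup_z\|z_S\|\bigr),\qquad s\ge1 .
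\end{equation}
This extends to bounded complex variables by taking real and imaginary parts. It extends to integrals against $\Gamma$ by Minkowski's inequality. By Markov's inequality, a variable exceeds $e$ times its $L^s$ norm with probability at most $e^{-s}$.

Write $V_\omega(\xi_i,\theta_i)=V_\omega(\xi_i,0)+[V_\omega(\xi_i,\theta_i)-V_\omega(\xi_i,0)]$. For the first part, use \eqref{eq:mom} with $S=\{1,\dots,n\}$ and $s=d+3$. Its contribution is at most $C\sqrt{d/n}$, outside an event of probability $\delta/8$.

The second part vanishes off $O$. If $b\ge o$, then by \eqref{eq:zS} its contribution is always at most $Cn^{-1}\sqrt o\,(\sqrt d+\Lambda_\chi\sqrt o)\le Cr_\chi$. If $b<o$, first fix a deterministic $o$-sparse $\theta$, and use \eqref{eq:mom} with $S=O$ and $s=d+b+3$. Outside a set $B_\theta$ of noise vectors of probability $e^{-s}$, the contribution is at most
\[
\frac Cn\Bigl(\sqrt{np}+\sqrt{d+b}\,(\sqrt d+\Lambda_\chi\sqrt o)\Bigr)\le Cr_\chi .
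\]
Here we used that $b$, $d$ and $\Lambda^2o$ are at most $n$. Put $B_\theta=\emptyset$ when $\theta$ is not $o$-sparse. For the adversary's vector,
\[
\Pb(\xi\in B_\theta\mid X)\le e^b\int\Pb(\xi\in B_t\mid X)\,\mathbf Q(dt\mid X)\le e^{b-s}\le\delta/8 .\qedhere
\]
\end{proof}

The last lemma is used for the lower bounds. We write $\delta_t$ for the unit mass at $t$, and $\|m\|$ for the total variation norm of a signed measure $m$. We write $m\equiv m'$ when the Fourier transforms of $m$ and $m'$ agree on $[-1,1]$.

\begin{lemma}\label{lem:interp}
Let $\Phi$ be an entire function of exponential type at most $2$, real on $\R$, with $\Phi(0)=1$ and $|\Phi(t)|\le H/(1+t^2)$ on $\R$. For $|x|\le1/(4H)$, there is a signed measure $\zeta$ on $\{j\in\mathbf Z:\Phi(j)\ne0\}$ with $\zeta\equiv\delta_x-\delta_0$ and $\|\zeta\|\le CH|x|$.
\end{lemma}

\begin{proof}
Note that $H\ge1$. Bernstein's inequality for functions of exponential type gives $|\Phi'|\le2H$ on $\R$, so $\Phi(x)\ge1/2$. The sampling theorem states that an entire function $G$ of type at most $\pi$, square integrable on $\R$, satisfies $G(x)=\sum_jG(j)\sinc(\pi(x-j))$. For $|\omega|\le1$ we apply it to $G(t)=e^{\ii\omega t}\Phi(t)$, which has type at most $3$. This gives
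\[
e^{\ii\omega x}=\sum_{j\in\mathbf Z}\alpha_je^{\ii\omega j},\qquad\alpha_j=\frac{\Phi(j)}{\Phi(x)}\sinc(\pi(x-j)).
\]
For $j\ne0$ we have $|\sinc(\pi(x-j))|\le2|x|$, so $\sum_{j\ne0}|\alpha_j|\le CH|x|$. Taking $\omega=0$ shows that $|\alpha_0-1|$ obeys the same bound. Set $\zeta=\sum_j\alpha_j\delta_j-\delta_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:land}}\label{app:land}

The score satisfies $|\psi(x)|\le\min(|x|,1/c_0)$ and $|1-\psi'(x)|\le\min(2,\frac32c_0^2x^2)$. Hence $|\E\psi(\xi_1)|\le2$ and, for small $c_0$, $\E\psi'(\xi_1-\mu)\ge1/2$ for $|\mu|\le4$. This proves that $\mu^*$ exists and is unique in $[-4,4]$.

The rest of the proof is deterministic on $\Omega$ and holds for every $o$-sparse $\theta$. The set $S_0=O\cup\{i:|\xi_i|>1\}$ has at most $3c_0n$ elements.

\paragraph{Initialization.}
By \eqref{eq:design}, there is an absolute constant $\alpha>0$ such that $\|\tilde X_S\|^2\le n/4$ whenever $|S|\le\alpha n$. For a unit vector $v$, at most $\alpha n$ of the $|X_i^\top v|$ exceed $\sqrt{2/\alpha}$. The other coordinates have sum of squares at least $n/2$. Thus $\av{|Xv|}\ge c_1:=\sqrt{\alpha/8}$, and $c_1$ does not depend on $c_0$. For small $c_0$ we also have $n^{-1}\sum_{i\in S_0}|X_i^\top v|\le\sqrt{6c_0}\le c_1/4$. With $u=\beta^*-\hat\beta_{\rm LAD}$,
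\[
0\ge\av{|\xi+\theta+Xu|-|\xi+\theta|}\ge\av{|Xu|}-\frac2n\sum_{i\in S_0}|X_i^\top u|-2\ge\frac{c_1}2\|u\|-2 .
\]
Therefore $\|\gamma_0-\gamma^*\|\le R:=4/c_1+4$.

\paragraph{Curvature.}
Write $f(\gamma)=F(Y-Z\gamma)$, where $Z=\tilde X$ for $f_W$ and $Z=X$ for $f_\Gamma$. At a residual vector $r\in\R^n$, we have $DF_W(r)[z]=\av{z\psi(r)}$ and $D^2F_W(r)[z,z']=\av{zz'\psi'(r)}$. With $E=e^{\ii\omega r}$,
\begin{align}
DF_\Gamma(r)[z]&=\frac1{\tau_\Gamma}\int\omega\operatorname{Im}\frac{\av{zE}}{\av E}\,\Gamma(d\omega),\label{eq:D1}\\
D^2F_\Gamma(r)[z,z']&=\frac1{\tau_\Gamma}\int\omega^2\operatorname{Re}\Bigl(\frac{\av{zz'E}}{\av E}-\frac{\av{zE}\av{z'E}}{\av E^2}\Bigr)\Gamma(d\omega).\label{eq:D2}
\end{align}

Let $\gamma\in\mathscr J$ and $r=Y-Z\gamma$. Add to $S_0$ the indices at which $|Z(\gamma-\gamma^*)|$ exceeds $4R/\sqrt{c_0}$. There are at most $c_0n$ of them, so the resulting set $S$ has $|S|\le4c_0n$. Let $\eta$ be a small absolute constant. Choosing $c_0$ small in terms of $\eta$ and $R$, we have
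\begin{equation}\label{eq:eta}
\max_{|S'|\le4c_0n}\|\tilde X_{S'}\|^2\le\eta n,\qquad w|r_i|\le5c_0+4R\sqrt{c_0}\le\eta\quad(i\notin S).
\end{equation}
Consequently $|\psi'(r_i)-1|$ and $|E_i-1|$ are at most $\eta$ off $S$ and at most $2$ on $S$.

Suppose that $|z|\le|\tilde Xv|$ and $|z'|\le|\tilde Xv'|$ coordinatewise, for unit vectors $v,v'$. The Cauchy--Schwarz inequality, applied on $S$ and off $S$, gives
\[
|\av{zz'\psi'(r)}-\av{zz'}|\le4\eta,\qquad|\av{zz'E}-\av{zz'}|\le4\eta .
\]
Either of $z,z'$ may be the all-ones vector. In particular $|\av E-1|\le4\eta$, so $f_\Gamma$ is smooth on $\mathscr J$. If $z'=Xv'$, then $|\av{z'}|\le1/100$ by \eqref{eq:design}, and the bracket in \eqref{eq:D2} is within $1/50+C\eta$ of $\av{zz'}$. For $\eta$ small enough, both objectives therefore satisfy
\begin{equation}\label{eq:bilinear}
\bigl|D^2F(Y-Z\gamma)[z,Zv]-\av{z\,Zv}\bigr|\le\tfrac1{10}\qquad(\gamma\in\mathscr J,\ \|v\|=1,\ |z|\le|Zv|).
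\end{equation}
Taking $z=Zv$ and using \eqref{eq:design} proves the theorem.\qed

\section{Proof of Theorem \ref{thm:main}}

We work on $\Omega$ and on the event of Lemma \ref{lem:conc}, which together have probability at least $1-3\delta/4$. Put $r^*=Y-Z\gamma^*$. We expand $DF(r^*)[z]$ uniformly over $z\in\mathcal Z_\chi$, where $\chi$ is the identity or the clip. The clip is needed only for Theorem \ref{thm:minimax}.

\paragraph{The Welsch score.}
Here $r^*=\xi-\mu^*+\theta$. Lemma \ref{lem:conc} with $V(x,t)=\psi(x-\mu^*+t)-g_W(t)$ gives
\begin{equation}\label{eq:expW}
\bigl|DF_W(r^*)[z]-\av{z\,g_W(\theta)}\bigr|\le Cr_\chi .
\end{equation}

\paragraph{Cancellation of the noise.}
For the log-Welsch objective, $r^*=\xi+\theta$. For $|\omega|\le w$, put $\varphi=\E e^{\ii\omega\xi_1}$, $T=e^{\ii\omega\theta}$ and $E=e^{\ii\omega r^*}$. Then $|\varphi-1|\le3c_0$ and $|\av T-1|\le2\eps$. Together with Appendix \ref{app:land}, this shows that $|\av E|$ and $|\varphi\av T|$ are at least $1/2$. Let
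\[
N(\omega)=\sup_{z\in\mathcal Z_\chi}|\av{z(E-\varphi T)}| .
\]
Lemma \ref{lem:conc} with $V_\omega(x,t)=e^{\ii\omega t}(e^{\ii\omega x}-\varphi)$ gives $\int N\,d\Gamma\le Cr_\chi$. Since $\mathcal Z_\chi$ contains the all-ones vector and $|\av{zT}|\le2$,
\[
\Bigl|\frac{\av{zE}}{\av E}-\frac{\varphi\av{zT}}{\varphi\av T}\Bigr|\le CN(\omega).
\]
The factor $\varphi$ cancels. With $z^\circ=z-\av z$, what remains is
\[
\frac{\av{zT}}{\av T}=\av z+\frac{\av{z^\circ(T-1)}}{\av T}.
\]
As $\av z$ is real, \eqref{eq:D1} yields
\begin{equation}\label{eq:expG}
\bigl|DF_\Gamma(r^*)[z]-\av{z^\circ\tilde g}\bigr|\le Cr_\chi,\qquad\tilde g_i=\frac1{\tau_\Gamma}\int\omega\operatorname{Im}\frac{T_i-1}{\av T}\,\Gamma(d\omega).
\end{equation}

\paragraph{Contaminated observations.}
The vector $\tilde g$ vanishes off $O$. Since $|1/\av T-1|\le4\eps$,
\begin{equation}\label{eq:gt}
|\tilde g_i-g_\Gamma(\theta_i)|\le C\eps\qquad(i\in O).
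\end{equation}
Suppose now that $O\neq\emptyset$ and $\theta_i\ge\Delta$ on $O$; negative shifts are symmetric. Let $\nu$ be the empirical law of $(\theta_i)_{i\in O}$ and $\eps'=|O|/n$. Then $1/\av T=\int e^{\ii\omega t}\lambda(dt)$, where
\[
\lambda=\frac1{1-\eps'}\sum_{k\ge0}\Bigl(\frac{-\eps'}{1-\eps'}\Bigr)^k\nu^{*k}.
\]
This real measure is carried by $\{0\}\cup[\Delta,\infty)$, and $\|\lambda\|\le2$. Since $g_\Gamma(0)=0$,
\begin{equation}\label{eq:one}
|\tilde g_i|=\Bigl|\int\bigl(g_\Gamma(\theta_i+t)-g_\Gamma(t)\bigr)\lambda(dt)\Bigr|\le4\sup_{t\ge\Delta}|g_\Gamma(t)| .
\end{equation}

\paragraph{Final bound.}
Let $\chi$ be the identity. We have $\|\nabla f(\gamma^*)\|=\sup_{\|v\|\le1}|DF(r^*)[Zv]|$ and $|z^\circ|\le|z|+2$. Apply Lemma \ref{lem:price} to \eqref{eq:expW} and \eqref{eq:expG}, and use \eqref{eq:gt} or \eqref{eq:one}. This bounds $\|\nabla f(\gamma^*)\|$ by the right-hand side claimed in each case. In particular, $\|\nabla f(\gamma^*)\|\le C(\sqrt{d/n}+\eps\Lambda)\le R$. By Theorem \ref{thm:land}, whenever $\gamma_k\in\mathscr J$,
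\[
\|\gamma_{k+1}-\gamma^*\|\le\tfrac12\|\gamma_k-\gamma^*\|+\|\nabla f(\gamma^*)\| .
\]
So all iterates stay in $\mathscr J$, and the last one is within $R/n+2\|\nabla f(\gamma^*)\|$ of $\gamma^*$.\qed

\paragraph{Proof of Remark \ref{rem:mc}.}
Given the data, $\tau_\Gamma$ and the $n$ numbers $\tau_\Gamma\tilde g_i$ are integrals of bounded functions of $\omega$. By Hoeffding's inequality, with probability $1-\delta$, sampling changes each of them by at most $C\sqrt{\log(n/\delta)}/n\le C\sqrt{d/n}$. The sampled measure thus has second moment at least $w^2/8$. It is independent of the data, so \eqref{eq:expG} applies to it. The change in $\|\tilde g\|_*$ is at most $C\sqrt{d/n}$.

\paragraph{Proof of Remark \ref{rem:ext}.}
(i) Take $Z=X$ and replace $\mu^*$ by $0$. The initialization and curvature arguments are unchanged. Given $\xi$, the vector $n^{-1}\sum_i\psi(\xi_i)X_i$ is centered and $Cn^{-1/2}$-sub-Gaussian, so its norm is at most $C\sqrt{d/n}$ with probability $1-\delta/4$. By Lemma \ref{lem:price}, the outliers change it by at most $C(\sqrt{d/n}+\eps\Lambda)$.

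(ii) Write $\psi(r^*)=(1-\mathbf 1_O)\psi(\xi-\mu^*)+\mathbf 1_O\psi(r^*)$. Lemma \ref{lem:conc}, with $\mathbf 1_O$ in place of $\theta$, controls the first part. Bound the second part by \eqref{eq:far} below. Then apply Lemma \ref{lem:conc} with $\chi=|\cdot|$ to the centered indicators on $O$, and Lemma \ref{lem:price} to the remaining constant on $O$.

(iii) Replacing $\theta$ by $\theta'$ changes $\psi(r_i^*)$ and $e^{\ii\omega r_i^*}$ by at most $C(|\theta_i-\theta_i'|\wedge1)$. The denominator in \eqref{eq:D1} has modulus at least $1/2$ for both vectors. Lemma \ref{lem:price} therefore bounds the change in $\nabla f(\gamma^*)$ as claimed.

\section{Proofs of Propositions \ref{prop:rates} and \ref{prop:tight}}\label{app:prop}

\paragraph{Proposition \ref{prop:rates}.}
The vectors $g_W(\theta)$ and $g_\Gamma(\theta)$ are $o$-sparse, so it suffices to bound their entries. They are at most $C$, which gives (a).

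If $|t|\ge\Delta\ge16$ and $|x|\le\Delta/2$, then $|x-\mu^*+t|\ge\Delta/4$. Also $|\psi(y)|\le Ce^{-cy^2}$. Enlarging $C$ to cover $\Delta<16$, we obtain
\begin{equation}\label{eq:far}
|\psi(x-\mu^*+t)|\le C\bigl(\mathbf 1\{|x|>\Delta/2\}+e^{-c\Delta^2}\bigr)\qquad(|t|\ge\Delta).
\end{equation}
Taking expectations gives \eqref{eq:sepW}.

For the law \eqref{eq:kernel}, we have $g_\Gamma=-K'/\tau_\Gamma$ with $K(t)=\cos(wt/2)\prod_j\sinc(a_jwt)$. We know that $|\sinc x|\le\min(1,1/|x|)$ and $|\sinc'x|\le2\min(1,1/|x|)$. The product rule gives
\[
|g_\Gamma(t)|\le C\prod_j\min\Bigl(1,\frac1{a_jw|t|}\Bigr)\le C\exp\bigl(-\#\{j:a_jw\Delta\ge e\}\bigr)\qquad(|t|\ge\Delta).
\]
The count equals $m\ge c\Delta-1$ for $\Gamma_\Delta$. It is at least $c\Delta/\log^2(e+\Delta)-1$ for $\Gamma_{\rm univ}$.\qed

\paragraph{Proposition \ref{prop:tight}.}
Here $b=0$, $\mu^*=0$ and $g_W$ is odd, with $g_W(\Delta)\ge\frac q2\psi(1)\ge q/4$. Let $\mathbf e$ be the basis vector that corresponds to $\beta_1$. The vector $X_{i1}(1,X_i)$ has coordinate $1$ along $\mathbf e$, and its other coordinates are independent signs. So, by \eqref{eq:expW}, with probability at least $1-\delta$,
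\[
\|\nabla f_W(\gamma^*)+\eps g_W(\Delta)\mathbf e\|\le C\sqrt{d/n}.
\]
Each step of Algorithm 1 at least halves the gradient, so the last iterate $\hat\gamma$ has $\|\nabla f_W(\hat\gamma)\|\le C/n$. Finally, $\hat\gamma-\gamma^*=\bar H^{-1}(\nabla f_W(\hat\gamma)-\nabla f_W(\gamma^*))$, where $\bar H$ is an average of Hessians on $\mathscr J$. Since $\frac23\mathrm I\preceq\bar H^{-1}\preceq2\mathrm I$, the scalar product with $\mathbf e$ gives the result.\qed

\section{Proof of Theorem \ref{thm:minimax}}

\paragraph{Upper bound.}
Take $\delta=1/4$ and $\sigma=c_0^{-1/2}$, and rescale to $\sigma=1$. Let $\chi$ be the clip. For either objective, let $\check\gamma$ minimize
\[
J(\gamma)=\sup_{\|v\|\le1}\bigl|DF(Y-Z\gamma)[\chi(Zv)]\bigr|\qquad\text{over }\ \|\gamma-\gamma_0\|\le R .
\]
We do not claim that this estimator is efficiently computable. On $\Omega$, the ball contains $\gamma^*$ and lies in $\mathscr J$.

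Suppose that $\check\gamma\ne\gamma^*$. Let $v$ be the unit vector along $\gamma^*-\check\gamma$, and let $z=\chi(Zv)$. At most $c_0n$ coordinates are clipped, so $\av{z\,Zv}\ge0.99-\eta$ by \eqref{eq:eta}. Integrating \eqref{eq:bilinear} along the segment from $\gamma^*$ to $\check\gamma$ gives
\[
\tfrac12\|\check\gamma-\gamma^*\|\le DF(Y-Z\check\gamma)[z]-DF(r^*)[z]\le2J(\gamma^*).
\]
The vectors in $\mathcal Z_\chi$ have bounded entries, and $\Lambda_\chi=1$. By \eqref{eq:expW}--\eqref{eq:gt} and the bounds on the prices in Appendix \ref{app:prop},
\[
J(\gamma^*)\le C(r_\chi+\eps\Delta^{-\ell})\ \text{ for }f_W,\qquad J(\gamma^*)\le C(r_\chi+\eps e^{-c\Delta}+\eps^2)\ \text{ for }f_{\Gamma_\Delta}.
\]
The smaller of these two bounds is at most $C\rho(c)$.

\paragraph{Reduction for the lower bound.}
We treat the four terms separately. The term $\sqrt{p/n}$ is the classical bound for Gaussian noise and $\theta=0$. It holds for every isotropic design, since the Kullback--Leibler divergence is a constant times $n\|\beta-\beta'\|^2$.

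For the other terms we may use centered noise with $\E|\xi_1|^\ell\le a^\ell$, where $a\ge1$ depends only on $\ell$. Indeed, one can then run the construction with $a\Delta$ in place of $\Delta$ and divide the responses by $a$.

Under hypothesis $j\in\{0,1\}$, let $\beta^*=(jh,0,\dots,0)$. Put $x_i=hX_{i1}$, so that $\E|x_i|\le h$ and $\E x_i^2=h^2$. If the two laws of $(X,Y)$ are within total variation distance $1/4$, every estimator errs by at least $h/2$ with probability at least $3/8$ under one of them. Then $\mathfrak R\ge h/2$.

In each construction, the attack acts independently on the observations and creates at most $o/20$ outliers on average. It is cancelled, meaning that $\theta=0$, if it would create more than $o$. This has probability at most $1/20$ under each hypothesis. Cancelling a $0$-informed attack in this way leaves it $0$-informed.

\paragraph{The selection term.}
We may assume $b\ge4$, since otherwise this term is at most $2/\sqrt n$. Let the noise have density $e^{-|y|}/2$, and set
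\[
\alpha=\frac{\eps}{40},\qquad h=\frac{\sqrt{o(b\wedge o)}}{40n}\le\alpha .
\]
Given $X_i$, the clean response has density $k_j(y)=e^{-|y-jx_i|}/2$. Under hypothesis $j$, a clean response $y$ is corrupted with probability
\[
\pi_i=1-(1-\alpha)\frac{\min(k_0,k_1)(y)}{k_j(y)}\in[\alpha,\alpha+|x_i|].
\]
Its shift is then drawn uniformly from $[L,2L]$, where $L\ge\Delta$. The expected number of outliers is at most $n(\alpha+h)\le o/20$.

The uncorrupted part of the law of $Y_i$ has density $(1-\alpha)\min(k_0,k_1)$ under both hypotheses. The corrupted parts are two measures of equal mass, convolved with the uniform law on $[L,2L]$. Their distance tends to $0$ as $L\to\infty$. By dominated convergence, for large $L$ the two laws of $(X,Y)$ before cancellation are within $1/20$.

It remains to make the attack $b$-informed. Let $\mathbf Q_0$ be the law of $\theta$ when every $\pi_i$ is replaced by $\alpha$. Let $\mathcal L$ be the density of $\Pb(\theta\in\cdot\mid X,\xi)$ with respect to $\mathbf Q_0$, evaluated at $\theta$. Then
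\[
\E\mathcal L=\E\prod_{i=1}^n\Bigl(1+\frac{(\pi_i-\alpha)^2}{\alpha(1-\alpha)}\Bigr)\le e^{2nh^2/\alpha}\le e^{b/20}.
\]
Cancel the attack also when $\mathcal L>e^b/2$. This has probability at most $2e^{-19b/20}\le1/20$. The conditional law of the final vector is at most $\frac12e^b\mathbf Q_0+\delta_0\le e^b\cdot\frac12(\mathbf Q_0+\delta_0)$, so the adversary is $b$-informed. The total variation distance is now at most $5/20$, and $\mathfrak R\ge h/2$.

\paragraph{The exponential term.}
Let $\kappa$ be the density proportional to $\sinc^{2k}(y/(2k))$, where $k=\lceil\ell\rceil$. It is symmetric, has a finite $\ell$-th moment, and its Fourier transform vanishes outside $[-1,1]$. Hence $m\equiv m'$ implies $\kappa*m=\kappa*m'$.

In this step and the next, we specify two positive measures $m_0,m_1$ for each value $x$ of $x_i$. Under hypothesis $j$, the adversary draws $t_i$ from $m_j/\|m_j\|$ and sets $\theta_i=t_i-jx_i$. Thus $Y_i=t_i+\xi_i$. This attack is $0$-informed, and so it is allowed for every $b$.

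Let the noise have density $\kappa$. Put $N=\lceil\Delta\rceil$ and
\[
\Phi(t)=\sinc^2(t/2)\prod_{s=1}^N\Bigl[\Bigl(1-\frac{t^2}{s^2}\Bigr)\sinc^2\frac t{2N}\Bigr].
\]
This function has type at most $2$ and vanishes at $\pm1,\dots,\pm N$. The $s$-th bracket has modulus at most $4N^2/s^2$, and $\sinc^2(t/2)\le5/(1+t^2)$. So Lemma \ref{lem:interp} applies with $H=5(2e)^{2N}$.

For $|x|\le c/H$, write $\zeta=\zeta(\{0\})\delta_0+\zeta^+-\zeta^-$, where $\zeta^\pm$ are positive and carried by $\{|t|\ge N+1\}$. Put
\[
m_0=(1+\zeta(\{0\}))\delta_0+\zeta^+,\qquad m_1=\delta_x+\zeta^- .
\]
For $|x|>c/H$, put $m_0=m_1=\delta_{|x|+\Delta}$. In both cases the measures are positive and $m_0\equiv m_1$. So $Y_i$ has the same conditional law under the two hypotheses. Every non-zero shift has modulus at least $\Delta$, and one occurs with probability at most $CH|x_i|$. We may take $h=c\eps/H$, which gives $\mathfrak R\ge c\eps e^{-C\Delta}$.

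\paragraph{The second-order term.}
The two hypotheses now have different noise laws. We write convolution as a product, with unit $1=\delta_0$. Put $q=c\min(\eps,\Delta^{-\ell})$, $D=\lceil\Delta\rceil+1$, $M=40D$, and
\[
u=\frac{2q}{1-2q}\,\delta_M,\qquad v=\frac q{1-q}\,\delta_{2M}.
\]
Both $u$ and $v$ are invertible, with positive inverses. Let the noise law be proportional to $\kappa(1+v)$ under hypothesis $0$ and to $\kappa(1+u)$ under hypothesis $1$. Both laws have mean $2qM$, so one common translation centers them. Their $\ell$-th moments are at most $C(1+qM^\ell)\le C$. It suffices to construct $m_0,m_1$ with
\begin{equation}\label{eq:match}
(1+v)\,m_0\equiv(1+u)\,m_1 .
\end{equation}
Indeed, the two conditional laws of $Y_i$ are then normalizations of the same measure.

Let $\mathcal K$ be the set of integers within distance $D$ of $\{M,2M,3M,4M\}$. It has at most $12D$ elements, each at least $39D$. The function
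\[
\Phi(t)=\sinc^2(t/2)\prod_{s\in\mathcal K}\cos\frac{\pi t}{2s}
\]
therefore has type at most $1+\frac\pi2\cdot\frac{12}{39}<2$. It vanishes on $\pm\mathcal K$, and Lemma \ref{lem:interp} applies with $H=5$. For $|x|\le1/20$, let $\zeta=\zeta^+-\zeta^-$ be the Jordan decomposition of the measure given by the lemma. Then $\|\zeta^\pm\|\le C|x|$, and
\begin{equation}\label{eq:supp}
\delta_{sM}\,\zeta^\pm\ \text{ is carried by }\{|t|>D\}\qquad\text{for all integers }1\le|s|\le4 .
\end{equation}
Define the signed measure $\nu=1+(u^{-1}-1+u+v)\zeta^-+v^{-1}\zeta^+$ and the positive measures
\begin{align*}
m_0&=1+u+(u^{-1}+v+u^2+uv)\zeta^-+(v^{-1}+uv^{-1})\zeta^+,\\
m_1&=\delta_x+v+(u^{-1}+u+u^{-1}v+uv+v^2)\zeta^-+v^{-1}\zeta^+ .
\end{align*}
Expanding the products gives
\[
(1+u)\nu=m_0,\qquad(1+v)\nu=m_1+(1+\zeta-\delta_x)\equiv m_1 .
\]
Hence both sides of \eqref{eq:match} are equivalent to $(1+u)(1+v)\nu$.

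Each monomial that multiplies $\zeta^\pm$ in $m_0$ or $m_1$ is a point mass of weight at most $C/q$, located at $sM$ for some integer $1\le|s|\le4$. By \eqref{eq:supp}, apart from the leading terms $1$ and $\delta_x$, both measures are carried by $\{|t|>D\}$. So every non-zero shift has modulus at least $\Delta$. Since $\|m_j\|\ge1$, one occurs with probability at most $C(q+|x_i|/q)$.

For $|x|>1/20$, take $m_0=(1+u)\delta_{|x|+\Delta}$ and $m_1=(1+v)\delta_{|x|+\Delta}$. Then \eqref{eq:match} and the last two conclusions hold trivially.

The expected number of outliers is thus at most $Cn(q+h/q)$. This is at most $o/20$ for $h=cq\eps$, if the constants in $q$ and $h$ are small enough. We conclude that $\mathfrak R\ge c\eps\min(\eps,\Delta^{-\ell})$. The largest of the four lower bounds is at least a quarter of their sum, which completes the proof.\qed

\end{document}
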